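\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Mc}{M_{\mathrm c}}
\newcommand{\My}{M_{\mathrm y}}
\newcommand{\Mo}{M_{\mathrm o}}
\newcommand{\xo}{\mathbf x_0}
\newcommand{\bits}{\{0,1\}^{\N}}

\title{Which relaxation gaps occur in state-constrained optimal control, and which can be closed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the gaps that can separate a polynomial optimal control problem with compact constraints from its occupation measure relaxation. Along a cube of initial points, the relaxed value can be any bounded lower semicontinuous function, and the classical value any bounded larger function whose strict sublevel sets are Suslin. For control-affine systems with a convex set of controls, ``Suslin'' must be replaced by ``$F_\sigma$''. One bilinear system on the unit ball realizes all these pairs. In the control-affine case we give a two-index hierarchy of semidefinite programs that converges to the classical value, with or without a gap, and we prove that one index is not enough. For non-convex sets of controls no finite number of indices is enough, and the absence of a gap is $\Sigma^1_1$-complete.
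\end{abstract}

\section{Introduction}

When the data of an optimal control problem are polynomial, the moment-sum-of-squares method of Lasserre, Henrion, Prieur and Tr\'elat \cite{LHPT} produces semidefinite programs whose values increase to the value $\Mo$ of the occupation measure relaxation. The number one wants is the infimum $\Mc$ of the cost over measurable controls. The two agree under the convexity assumptions of Vinter \cite{Vinter}, but with closed state or endpoint constraints they can differ \cite{AKRgap,PV}.

Augier, Korda and Rios-Zertuche \cite{AKR} gave conditions for $\Mo=\Mc$ that need no convexity, together with an upper bound for the gap. They left open the problem of characterizing relaxation gaps. A practical question lies behind it: when a gap cannot be excluded, is there some other hierarchy of convex programs that converges to $\Mc$?

We answer both questions for polynomial problems with compact constraints, and the answers depend on where the non-convexity is. Suppose first that the system is control-affine with a convex set of controls, so that only the Lagrangian is non-convex. Then there is a necessary and sufficient condition for the absence of a gap, and $\Mc$ is a double limit of semidefinite programs. In general it is not a single limit of anything computable. Suppose next that the set of controls is non-convex. Then no Borel condition characterizes the absence of a gap, and $\Mc$ need not be an iterated limit of anything computable. This already happens when one switches between finitely many linear differential equations with rational coefficients, for a fixed time, inside the unit ball. In both cases we describe exactly the pairs $(\Mo,\Mc)$ that occur as functions of the initial point.

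\section{Problem statement}

A \emph{polynomial problem} $P$ is given by a time $T>0$, compact sets $X\subseteq\Omega\subset\R^n$ and $U\subset\R^m$, polynomial maps $f(t,x,u)$, $L(t,x,u)$, $g(x)$, and an initial point $\xo\in\Omega$. Each of the three sets is described by finitely many non-strict polynomial inequalities, one of which is a (possibly redundant) ball constraint. A measurable control $u\colon[0,T]\to U$ is \emph{admissible} if the solution of $\gamma'=f(t,\gamma,u)$, $\gamma(0)=\xo$, stays in $\Omega$ and ends in $X$. The \emph{classical value} is
\[
\Mc=\inf_{u\text{ admissible}}J(u),\qquad J(u)=\int_0^TL(t,\gamma(t),u(t))\,dt+g(\gamma(T)).
\]
The value $\My$ of the \emph{Young measure relaxation} is defined in the same way, with $u(t)$ replaced by a probability measure $\nu_t$ on $U$, and $f$ and $L$ by their $\nu_t$-averages. The value of the \emph{occupation measure relaxation} is
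\[
\Mo=\inf_{\mu,\mu_\partial}\int L\,d\mu+\int g\,d\mu_\partial .
\]
Here $\mu$ and $\mu_\partial$ are finite positive measures on $[0,T]\times\Omega\times U$ and on $X$ such that, for all smooth $\Theta(t,x)$,
\begin{equation}\label{eq:liouville}
\int(\partial_t\Theta+\partial_x\Theta\cdot f)\,d\mu=\int\Theta(T,\cdot)\,d\mu_\partial-\Theta(0,\xo).
\end{equation}
We write $\Mc(P)$ or $\Mc(\xo)$ according to what varies, and likewise for $\My$ and $\Mo$.

We call the problem \emph{affine} if $f$ is affine in $u$ and $U$ is convex. No convexity is required of $L$, $\Omega$ or $X$. We call it \emph{rational} if $T$, $\xo$ and all the coefficients are rational.

\subsection{Previously known results}

We use two facts about the relaxations. The first rests on the superposition principle \cite{Bernard}.

\begin{lemma}[{\cite[Lem.~1]{AKR}}]\label{lem:known}
If $\Mc<\infty$, then $\Mo=\My\le\Mc$.
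\end{lemma}

\begin{theorem}[{\cite[Th.~3.6]{LHPT}}]\label{thm:LHPT}
Let $P$ be a polynomial problem with $\Mc(P)<\infty$, and let $Q_d(P)$ be the value of its moment relaxation of order $d$, an explicit semidefinite program. Then $Q_d(P)\uparrow\Mo(P)$ as $d\to\infty$.
\end{theorem}

The known criteria for $\Mo=\Mc$ are sufficient conditions. They include convexity \cite{Vinter}, inward pointing conditions \cite{FR,AKR}, and the equality of the relaxed values for open constraints and for their closures \cite{AKR}. Another line of work shows that a gap forces an abnormal extremal \cite{PV,FM}; see \cite{MPR} for a recent higher-order version for impulsive extensions. Smooth examples with a gap, one with a non-convex Lagrangian and one with a non-convex set of controls, are given in \cite{AKRgap}.

Some irregularity of real-analytic systems has long been known. The bang-bang attainable set of a bilinear system need not be closed \cite{Sussmann}, and reachable sets and value functions need not be subanalytic \cite{LS}. Non-Borel value functions appear in dynamic programming when the data are merely Borel \cite{BS}. Undecidability is known for equations in matrix exponentials \cite{OPSW} and for the uniform stability of continuous-time switched linear systems \cite{Stability}. Asarin and Maler \cite{AM} and Bournez \cite{Bournez} obtained much higher degrees of undecidability for \emph{discontinuous}, piecewise constant vector fields, by letting infinitely many computation steps accumulate in finite time. We know of no earlier example of a polynomial problem whose classical value function is not Borel, or whose classical value is out of reach of all hierarchies.

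\subsection{Contributions and outline}

\begin{enumerate}
\item We characterize the pairs of relaxed and classical value functions, for all polynomial problems and for the affine ones; see Theorem~\ref{thm:pairs} in Section~\ref{sec:pairs}.
\item For affine problems we give upper bounds that decrease to the gap, and hence a two-index hierarchy converging to $\Mc$; see Theorem~\ref{thm:two} in Section~\ref{sec:bounds}.
\item We show that two indices are necessary for affine problems, and that no finite number suffices in general; see Theorem~\ref{thm:no} in Section~\ref{sec:no}.
\end{enumerate}

The first and third items come from one construction, given in Section~\ref{sec:construction}. It borrows the geometric acceleration of a computation from \cite{AM}, and the storage of a counter as a negative power of two from the theory of hybrid automata \cite{HKPV}. It also uses the observation that recurrence, or unbounded nondeterminism, leads to $\Sigma^1_1$-complete problems \cite{AP,Harel}. The new ingredient is a device that ordinary controls can cross only if a certain quantity is positive, while Young measures can also cross it when that quantity is zero. We place infinitely many such crossings in a bounded time interval, using only linear differential equations. The second item adapts proximal convexification, which is classical in finite dimension \cite{Bertsekas}.

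\section{Relaxed and classical value functions}\label{sec:pairs}

Let $I=[0,1]$. A subset of a Polish space $Y$ is \emph{Suslin} (or analytic) if it is the projection of a closed subset of $Y\times\N^\N$. Projections of Borel sets are Suslin, and there are Suslin subsets of $I$ that are not Borel. We refer to \cite{Moschovakis} for these notions and for their effective versions below.

A polynomial problem with variable initial point \emph{realizes} a pair of functions $\varphi,\psi\colon I^k\to I$ if there is a continuous map $\iota\colon I^k\to\Omega$ with
\[
\Mo(\iota(s))=\varphi(s),\qquad \Mc(\iota(s))=\psi(s),\qquad s\in I^k.
\]
All our examples have the form
\begin{equation}\label{eq:model}
\begin{gathered}
\Omega=X=\overline B(0,1),\qquad T=3,\qquad g=0,\\
f(x,u)=\sum_{i=1}^m u_iA_ix,\qquad L(u)=\langle\sigma,u\rangle+3(1-\|u\|^2),
\end{gathered}
\end{equation}
with $A_i\in\Q^{n\times n}$ and $\sigma\in\Q^m$. The set of controls is either the simplex $\Delta=\{u\ge0:\sum u_i=1\}$ or the set $\Delta_0$ of its vertices. For $U=\Delta$ the problem is affine. For $U=\Delta_0$ it is a switched linear system in which mode $i$ costs $\sigma_i$ per unit of time.

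\begin{theorem}[Characterization of the gaps]\label{thm:pairs}
Let $k\ge1$ and $\varphi,\psi\colon I^k\to I$.
\begin{enumerate}[label=(\alph*)]
\item The pair is realized by a polynomial problem if and only if $\varphi\le\psi$, $\varphi$ is lower semicontinuous, and $\{\psi<c\}$ is Suslin for every $c$.
\item The pair is realized by an affine polynomial problem if and only if $\varphi\le\psi$, $\varphi$ is lower semicontinuous, and $\{\psi<c\}$ is $F_\sigma$ for every $c$.
\end{enumerate}
Moreover, there are rational $A_1,\dots,A_m,\sigma$, depending only on $k$, such that \eqref{eq:model} realizes every pair in (a) when $U=\Delta_0$ and every pair in (b) when $U=\Delta$. The map $\iota$ can be taken to be a real-analytic embedding into the open ball.
\end{theorem}

\begin{corollary}\label{cor:borel}
There is a problem of the form \eqref{eq:model}, with $U=\Delta_0$, for which the set of initial points without a gap is not Borel. There is also a switched linear system with rational matrices and no state constraint whose attainable set, at a fixed time and from a rational point, is not Borel.
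\end{corollary}

Thus no condition that is Borel in the initial point can be both necessary and sufficient for the absence of a gap, even for this one system.

To prove these statements we introduce some notation. A \emph{basic open set} of a cube is the trace of an open box with rational corners, possibly empty. In the product of a cube with $\bits$ or $\N^\N$, it is the product of such a set with a cylinder, that is, with the set of sequences having a given finite prefix. A set is \emph{effectively closed} if its complement is the union of a computable sequence of basic open sets. A subset of $I^{k+1}$ is $\Sigma^0_2$ if it is the union of a uniformly effectively closed sequence of sets. It is $\Sigma^1_1$ if it is the projection of an effectively closed subset of $I^{k+1}\times\N^\N$.

For a compact set $C\subseteq I^k\times I\times\bits$ and $j\in\{0,1,\infty\}$, let
\begin{align*}
\pi_j(C)&=\{(s,c):(s,c,\beta)\in C\text{ for some $\beta$ containing at least $j$ ones}\},\\
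V_j(s)&=\inf\{c:(s,c)\in\pi_j(C)\}\in I\cup\{\infty\}.
\end{align*}
Note that $V_0\le V_1\le V_\infty$. The following proposition is proved in Section~\ref{sec:construction}.

\begin{proposition}\label{prop:main}
Let $k\ge0$ and let $C\subseteq I^{k+1}\times\bits$ be effectively closed. There are rational $A_1,\dots,A_m,\sigma$, a rational point $x_*$, and real-analytic embeddings $\iota_r$ of $I^k$ into the open unit ball, $0<r\le1$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $V_\infty(s)<\infty$, then problem \eqref{eq:model} with $\xo=\iota_r(s)$ satisfies
\begin{alignat*}{2}
&\Mo=r(2+V_0(s))&&\text{for $U=\Delta_0$ and for $U=\Delta$},\\
&\Mc=r(2+V_\infty(s))&&\text{for $U=\Delta_0$},\\
&r(2+V_1(s))\le\Mc\le r(2+V_\infty(s))\qquad&&\text{for $U=\Delta$}.
\end{alignat*}
\item $V_\infty(s)<\infty$ if and only if some measurable $u\colon[0,3]\to\Delta_0$ steers $\iota_r(s)$ to $x_*$ at time $3$, no state constraint being imposed.
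\item From a rational $s$ one can compute a rational point of the form $\iota_r(s)$, where $r$ is a computable real number.
\end{enumerate}
\end{proposition}

We also need some standard coding, whose proof is in the Appendix.

\begin{lemma}\label{lem:coding}
Let $K\subseteq I^{k+1}$ be compact and let $G\subseteq K$.
\begin{enumerate}[label=(\roman*)]
\item If $G$ is Suslin, there is a compact $C$ with $\pi_0(C)=K$ and $\pi_\infty(C)=G$.
\item If $G$ is $F_\sigma$, there is a compact $C$ with $\pi_0(C)=K$ and $\pi_1(C)=\pi_\infty(C)=G$.
\item If $K$ is effectively closed, and $G$ is $\Sigma^1_1$ in (i) or $\Sigma^0_2$ in (ii), then $C$ can be taken effectively closed.
\item There is an effectively closed $\widehat C\subseteq I\times I^{k+1}\times\bits$ such that every compact subset of $I^{k+1}\times\bits$ is the section of $\widehat C$ over some $s_0\in I$.
\end{enumerate}
\end{lemma}

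\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
We start with necessity. Lemma~\ref{lem:known} gives $\varphi\le\psi$. The measures in \eqref{eq:liouville} have masses $T$ and $1$ and live on fixed compact sets. Equation \eqref{eq:liouville} and the cost pass to weak-$*$ limits as $\xo$ converges, so $\Mo$ is lower semicontinuous in $\xo$. The triples $(\xo,u,\gamma)$ formed by an initial point, an admissible control and its trajectory make up a closed subset of the Polish space $\Omega\times L^1([0,T];U)\times C([0,T];\Omega)$, and the cost is continuous on it. Hence $\{\Mc<c\}$ is Suslin, and so is its preimage under $\iota$. If the problem is affine, Theorem~\ref{thm:two} below shows that $\psi=\inf_N\psi_N$, where each $\psi_N$ is a relaxed value function and is therefore lower semicontinuous. Then $\{\psi<c\}=\bigcup_{N,j}\{\psi_N\le c-1/j\}$ is $F_\sigma$.

For sufficiency, apply Proposition~\ref{prop:main}, with $k+1$ in place of $k$, to the set $\widehat C$ of Lemma~\ref{lem:coding}(iv). Subtract $2/3$ from each entry of $\sigma$, which lowers every cost by $2$. The resulting data depend only on $k$. Given $\varphi$ and $\psi$, put
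\[
K=\{(s,c)\in I^{k+1}:\varphi(s)\le c\},\qquad
G=(I^k\times\{1\})\cup\bigcup_{q\in\Q\cap I}\{\psi<q\}\times[q,1].
\]
Then $K$ is compact and contains $G$, and $G$ is Suslin in case (a) and $F_\sigma$ in case (b). The set $C$ given by Lemma~\ref{lem:coding} has $V_0=\varphi$ and $V_\infty=\psi$, and in case (b) also $V_1=\psi$. It is the section of $\widehat C$ over some $s_0$. By Proposition~\ref{prop:main}(i), the map $\iota(s)=\iota_1(s_0,s)$ realizes the pair.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:borel}]
Let $B\subset I$ be Suslin and not Borel. For the first claim, realize $\varphi=0$ and $\psi=\mathbf 1_{I\setminus B}$. For the second, repeat the preceding argument with $K=I^2$ and $G=B\times\{0\}$. By Proposition~\ref{prop:main}(ii) and time reversal, $\iota(s)$ is attainable from $x_*$ at time $3$ by switching between the matrices $-A_i$ if and only if $s\in B$.
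\end{proof}

\section{Bounds that converge to the gap}\label{sec:bounds}

The upper bound for the gap in \cite{AKR} is obtained by shrinking $\Omega$ and $X$. It need not be tight, because shrinking may remove every admissible trajectory. For affine problems one can instead keep the constraints and modify the cost.

Let $P$ be affine. Choose rational numbers $R,\Lambda>0$ such that $U\subseteq\overline B(0,R)$ and $\nabla_u^2L+2\Lambda\,\mathrm{Id}\succeq0$ on $[0,T]\times\Omega\times U$. For $N\ge1$, let $P_N$ be the problem obtained from $P$ by adding a state $\zeta\in\overline B(0,R)\subset\R^m$ with free endpoint and with
\[
\zeta'=N(u-\zeta),\qquad\zeta(0)=0,
\]
and by replacing $L$ with $L+\Lambda\|u-\zeta\|^2$. The dimension and the degrees of $P_N$ do not depend on $N$.

\begin{theorem}[Closing the gap for affine problems]\label{thm:two}
Let $P$ be an affine polynomial problem with $\Mc(P)<\infty$. Then $P_N$ has no relaxation gap, and $\Mo(P_N)\downarrow\Mc(P)$. Consequently
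\begin{equation}\label{eq:double}
\Mc(P)=\lim_{N\to\infty}\lim_{d\to\infty}Q_d(P_N)=\inf_N\sup_dQ_d(P_N),
\end{equation}
and $P$ has no gap if and only if $\Mo(P_N)\to\Mo(P)$.
\end{theorem}

\begin{proof}
The dynamics of $P_N$ is affine in $u$, and its Lagrangian is convex in $u$ on the convex set $U$. Replacing a Young measure by its barycenter therefore keeps the trajectory and does not increase the cost. So $\My(P_N)=\Mc(P_N)$.

For a control $u$, the added state is $\zeta_N(t)=\int_0^tNe^{-N(t-\tau)}u(\tau)\,d\tau$, which stays in $\overline B(0,R)$. Thus $P$ and $P_N$ have the same admissible controls, and Lemma~\ref{lem:known} gives $\Mo(P_N)=\Mc(P_N)$. The cost of $u$ in $P_N$ is $J(u)+\Lambda\|\eta_N\|_{L^2}^2$, where $\eta_N=u-\zeta_N$. The kernels $Ne^{-Nt}$ form an approximate identity, so $\eta_N\to0$ in $L^2(0,T)$.

This convergence is monotone. Indeed, let $(Wy)(t)=\int_0^ty$, so that $\eta_N=(1+NW)^{-1}u$. Treating $N$ as a real parameter and putting $y=(1+NW)^{-1}\eta_N$, we get
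\[
\frac{d}{dN}\,\frac12\|\eta_N\|_{L^2}^2=-\langle y+NWy,Wy\rangle_{L^2}=-\frac12\|(Wy)(T)\|^2-N\|Wy\|_{L^2}^2\le0 .
\]
Hence $\Mc(P_N)$ decreases to $\inf_u\inf_N\bigl(J(u)+\Lambda\|\eta_N\|^2_{L^2}\bigr)=\Mc(P)$. Formula \eqref{eq:double} now follows from Theorem~\ref{thm:LHPT}.
\end{proof}

\begin{remark}
If $P$ has an optimal control $u$ of bounded variation, then $d\eta_N=du-N\eta_N\,dt$ gives $\|\eta_N\|_{L^1}\le(R+\operatorname{Var}u)/N$. Since $\|\eta_N\|_{L^\infty}\le2R$, the error $\Mo(P_N)-\Mc(P)$ is at most $2\Lambda R(R+\operatorname{Var}u)/N$.
\end{remark}

\section{Obstructions to computing the classical value}\label{sec:no}

One would like to merge the two limits in \eqref{eq:double}, and to extend the formula to all polynomial problems. We now show that neither is possible, by this or any other method.

In the spirit of the solvability complexity index \cite{Hansen}, we say that a real number is \emph{computable with $h$ limits} if it equals
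\[
\lim_{d_1\to\infty}\cdots\lim_{d_h\to\infty}a(d_1,\dots,d_h)
\]
for a computable function $a\colon\N^h\to\Q$, all the limits being finite. This covers every $h$-index hierarchy of rational semidefinite programs generated by an algorithm. Indeed, their values can be found by quantifier elimination, truncated at $\pm d_h$, and rounded to within $1/d_h$. For a feasible rational problem, $\Mo$ is computable with one limit by Theorem~\ref{thm:LHPT}. If the problem is affine, $\Mc$ is computable with two limits by Theorem~\ref{thm:two}.

For subsets of $\N$, we recall from \cite{Rogers} that a $\Sigma^0_2$-complete set is not computable from the halting problem $\emptyset'$, and that a $\Sigma^1_1$-complete set is not computable from any iterated jump $\emptyset^{(h)}$.

\begin{theorem}\label{thm:no}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is a rational affine problem whose classical value is finite and is not computable with one limit.
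\item There is a rational problem whose classical value is finite and is not computable with $h$ limits for any $h$.
\item The set of rational problems with $\Mo=\Mc<\infty$ is $\Sigma^1_1$-complete. Its restriction to affine problems is undecidable.
\end{enumerate}
The examples have the form \eqref{eq:model}, with initial point in the open ball. In (a) and (b) the relaxed value is a computable number. The lower bounds in (c) hold when only the initial point varies.
\end{theorem}

\begin{proof}
We treat two cases together. In the first, $S\subset\N$ is $\Sigma^0_2$-complete and $U=\Delta$. In the second, $S$ is $\Sigma^1_1$-complete and $U=\Delta_0$.

For (a) and (b), let $k=0$, $\alpha=\sum_{j\notin S}4^{-j-1}\le1/3$, $K=I$ and $G=(\alpha,1]$. A number $c\in I$ belongs to $G$ if and only if $c+\sum_{j\in F}4^{-j-1}>1/3$ for some finite $F\subseteq S$. So $G$ is $\Sigma^0_2$ in the first case and $\Sigma^1_1$ in the second. Lemma~\ref{lem:coding} and Proposition~\ref{prop:main}(i),(iii) give a rational problem with
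\[
\Mo=2r,\qquad\Mc=r(2+\alpha),
\]
where $r>0$ is computable. The base-$4$ digits of $\alpha$ are all $0$ or $1$, so they can be read off from approximations of $\alpha$. Thus $S$ is computable from approximations of $\Mc$.

On the other hand, a number computable with $h$ limits is computable from $\emptyset^{(h)}$. For $h=1$, the oracle $\emptyset'$ finds a $d$ with $|a(d')-a(d)|\le2^{-j}$ for all $d'\ge d$. This argument is uniform in the other indices and holds relative to any oracle, so the general case follows by induction. This proves (a) and (b).

For (c), let $k=1$, $K=I^2$ and $G=\{(2^{-j},0):j\in S\}\cup(I\times\{1\})$. We obtain one system and, computably in $j$, a rational initial point $\iota_r(2^{-j})$. At this point $\Mo=2r$, while $\Mc=2r$ if $j\in S$ and $\Mc=3r$ otherwise. This gives both lower bounds.

For the upper bound, Theorem~\ref{thm:LHPT} shows that $\Mo=\Mc<\infty$ if and only if, for every $j\ge1$, there are an order $d$ and an admissible $u$ with $J(u)<Q_d+1/j$. Code $u$ and its trajectory by bounded sequences of rational step functions and rational polygonal curves, converging at a prescribed rate in $L^1$ and uniformly, respectively. The cost, the distances to the constraints and the residual of the integral equation are computable from these codes. So admissibility and the inequality are arithmetical conditions on the codes. Since $\Sigma^1_1$ is closed under quantification over $\N$, the statement is $\Sigma^1_1$.
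\end{proof}

\section{Construction of the bilinear system}\label{sec:construction}

This section proves Proposition~\ref{prop:main}. Fix an effectively closed set $C$, and write its complement as the union of a computable sequence $(O_i)$ of basic open sets. We first describe $C$ by a program acting on real registers. We then simulate the program by constant velocities, each allowed only on a linear subspace. Finally we make the constraint $\|x\|\le1$ enforce these restrictions.

\subsection{Programs}

A \emph{program} with $p\ge k+2$ registers is a finite directed graph in which each edge $e$ carries a nonempty rational polytope $R_e\subseteq I^p\times I^p$. The graph has no loops, and any two vertices are joined by at most one edge, counting both directions. There is a start vertex $v_0$ with no incoming edge and exactly one outgoing edge $e_0$. Some edges other than $e_0$ are marked as \emph{tests}, and for these $R_e$ is the diagonal. We denote the coordinates number $k+1$ and $k+2$ of $\xi\in\R^p$ by $c(\xi)$ and $\rho(\xi)$.

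A \emph{run} on the input $s\in I^k$ is an infinite directed path $e_0,e_1,\dots$ together with points $\xi^j\in I^p$ such that
\[
\xi^0=(s,1,\dots,1),\qquad(\xi^j,\xi^{j+1})\in R_{e_j}\quad\text{for all }j.
\]
Its \emph{output} is $c(\xi^1)$. If $e_j$ is a test, we call $\rho(\xi^j)$ a \emph{tested value}.

\begin{lemma}\label{lem:program}
There is a program in which $e_1$ is a test in every run, and such that for all $s\in I^k$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item If a run has output $c$, then $(s,c)\in\pi_0(C)$. If its first tested value is positive, then $(s,c)\in\pi_1(C)$. If all its tested values are positive, then $(s,c)\in\pi_\infty(C)$.
\item If $(s,c)\in\pi_0(C)$, there is a run with output $c$ whose tested values lie in $\{0\}\cup\{2^{-j}:j\in\N\}$. If $(s,c)\in\pi_\infty(C)$, the value $0$ can be avoided.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe an edge by the relation between the old value $a\in I$ and the new value $a'\in I$ of the registers it acts on. The other registers are unchanged. Since $a'$ must lie in $I$, an edge may be unavailable.

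A counter with value $j\in\N$ is stored in a register as $2^{-j}$. The increment is $a'=a/2$. The instruction ``branch on zero, otherwise decrement'' consists of the two edges $a=a'=1$ and $a'=2a$, exactly one of which is available. Programs can therefore simulate counter machines, and so carry out any terminating computation on integers \cite{Minsky}.

To \emph{extract a digit} from a register, we provide the two edges $a'=2a$ and $a'=2a-1$, which produce the digits $0$ and $1$. At least one of them is always available. The digits extracted so far determine a closed dyadic interval containing the original content of the register.

The edge $e_0$ gives arbitrary values to the registers $c$ and $\rho$, and it is followed by a test. The program then performs the following round for $l=0,1,2,\dots$.
\begin{enumerate}[label=\arabic*.]
\item Extract one digit from each of the first $k+1$ registers.
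\item Choose $\beta_l\in\{0,1\}$. If $\beta_l=0$, double $\rho$. If $\beta_l=1$, give $\rho$ an arbitrary value and traverse a test.
\item Let $B_l$ be the product of the $k+1$ dyadic intervals determined so far and the cylinder with prefix $\beta_0\cdots\beta_l$. If $B_l\subseteq O_i$ for some $i\le l$, go to a vertex with no outgoing edge.
\end{enumerate}
The digits and the $\beta_l$ are recorded in counters as they are produced, so step 3 is a terminating computation on integers. We remove loops and multiple edges by inserting unmarked edges that carry the diagonal. This does not affect $e_0$ and $e_1$.

A run performs infinitely many rounds, and the compact sets $B_l$ shrink to the point $(s,c,\beta)$. If this point were in some $O_i$, then $B_l\subseteq O_i$ for large $l$, and step 3 would stop the run. So the point lies in $C$. A positive number can be doubled only finitely often within $I$, so each positive tested value is followed by a later choice $\beta_l=1$, and hence by another test. This proves (i).

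For (ii), let $(s,c,\beta)\in C$, and make the choices $c$ and $\beta_0,\beta_1,\dots$. Whenever $\rho$ is to be chosen, take $\rho=2^{-j}$ if exactly $j$ zeros come before the next one in $\beta$, and $\rho=0$ if no one remains. All the doublings are then possible, and step 3 never stops the run.
\end{proof}

\subsection{Constant velocities with linear guards}

The following planar device is what distinguishes controls from Young measures. For $\delta\ge0$, consider three velocities and three lines in the plane of $w=(w^1,w^2)$:
\begin{equation}\label{eq:triangle}
\begin{aligned}
\omega_1&=(3,0),&\omega_2&=(-3,3),&\omega_3&=(0,-3),\\
H_1&=\{w^2=0\},\quad&H_2&=\{w^1+w^2=\delta\},\quad&H_3&=\{w^1=0\}.
\end{aligned}
\end{equation}
A \emph{circuit} of duration $\tau>0$ is a measurable probability vector $\theta(t)\in\R^3$, $t\in[0,\tau]$, with the following property. The solution of $w'=\sum_l\theta_l\omega_l$, $w(0)=0$, satisfies $w(\tau)=0$, and $w(t)\in H_l$ for almost every $t$ with $\theta_l(t)>0$.

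\begin{lemma}\label{lem:triangle}
If $\delta=\tau/N$ for an integer $N\ge1$, there is a circuit that uses one velocity at a time. If $\delta=0$, then $\theta\equiv(\frac13,\frac13,\frac13)$ is a circuit, and it is the only one up to null sets.
\end{lemma}

\begin{proof}
In the first case, use $\omega_1,\omega_2,\omega_3$ in turn, each for a time $\delta/3$, and repeat $N$ times. Then $w$ goes $N$ times around the triangle with corners $(0,0)$, $(\delta,0)$, $(0,\delta)$.

Let $\delta=0$, and consider any circuit. By continuity, $w$ stays in the union of three distinct lines through the origin. On a connected component of $\{t:w(t)\ne0\}$ it stays on one open ray, where only one velocity is allowed. So $w'$ is a nonzero constant there, which is impossible because $w$ vanishes at both ends of the component. Hence $w\equiv0$. Finally, $\sum_l\theta_l\omega_l=0$ if and only if $\theta_1=\theta_2=\theta_3$.
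\end{proof}

Take the program of Lemma~\ref{lem:program}. To each vertex $v$ attach a block of variables $z_v=(q_v,y_v,w_v)\in\R\times\R^p\times\R^2$, and let $z=(z_v)_v$. We write $[v,r,\xi]$ for the point with $z_v=(r,r\xi,0)$ and all other blocks zero. It represents the program at the vertex $v$ with registers $\xi$, at the scale $r$.

We define a finite list of \emph{modes} $i=1,\dots,m$. Each has a rational velocity $h_i$, a linear subspace $E_i$ called its \emph{guard}, and a cost $\sigma_i$.
\begin{itemize}
\item For each edge $e$ from $v$ to $\tilde v$ and each extreme point $(a,b)$ of $R_e$, there is a mode with
\[
q_v'=-1,\qquad y_v'=-a,\qquad q_{\tilde v}'=\tfrac12,\qquad y_{\tilde v}'=\tfrac12b,
\]
the other variables being at rest. Its guard requires all blocks other than $z_v$ and $z_{\tilde v}$ to vanish. Its cost is $1+c(b)$ if $e=e_0$, and $1$ otherwise.
\item If $e$ is a test, each of these modes is replaced by three copies. The copy of \emph{type} $l\in\{1,2,3\}$ has in addition $w_v'=\omega_l$. Its guard also requires $w_v\in H_l$, where $\delta$ in \eqref{eq:triangle} stands for the linear form $\rho(y_v+2y_{\tilde v})$.
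\item The \emph{rest mode} has velocity $0$, guard $\{z=0\}$ and cost $0$.
\end{itemize}

Fix $s\in I^k$ and $0<r\le1$. For a measurable $u\colon[0,3]\to\Delta$, put
\begin{equation}\label{eq:z}
z(t)=[v_0,r,\xi^0]+\int_0^t\sum_iu_i(\tau)h_i\,d\tau,\qquad J_0(u)=\int_0^3\langle\sigma,u(t)\rangle\,dt .
\end{equation}
We call $u$ \emph{guarded} if, for each $i$, we have $z(t)\in E_i$ for almost every $t$ with $u_i(t)>0$. Let $r_j=2^{-j}r$ and $t_j=2r-2r_j$, so that $t_{j+1}-t_j=r_j$.

\begin{lemma}\label{lem:guards}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $u$ is guarded and $z$ never vanishes, then $J_0(u)\ge3$.
\item If $u$ is guarded and $z$ vanishes at some time, there is a run on $s$ whose output $c$ satisfies $J_0(u)\ge r(2+c)$. Moreover, whenever $e_j$ is a test with tested value $0$ in this run, $\|u\|^2\le1/3$ almost everywhere on $[t_j,t_{j+1}]$.
\item For each run on $s$ with output $c$ and tested values in $\{0\}\cup\{2^{-j}:j\in\N\}$, there is a guarded $u$ with $z(3)=0$ and $J_0(u)=r(2+c)$. If no tested value is $0$, then $u$ can be taken with values in $\Delta_0$.
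\end{enumerate}
\end{lemma}

\begin{proof}
In (i) the rest mode is never allowed, and all other modes cost at least $1$.

To prove (ii), let $t_*$ be the first zero of $z$. We construct the run by induction. Suppose that $t_j<t_*$ and $z(t_j)=[v,r_j,\xi^j]$, as is the case for $j=0$. Let $\tau\in(t_j,t_*]$ be the first time after $t_j$ at which $z_v=0$. On $[t_j,\tau)$ the guards allow only modes of edges incident to $v$.

For such an edge $e$, let $v_e$ be its other endpoint, and let $\alpha_e(t)$ be the integral over $[t_j,t]$ of the total weight of its modes. The vertices $v_e$ are distinct. Hence $q_{v_e}=\alpha_e/2$ if $e$ leaves $v$, and $q_{v_e}=-\alpha_e$ if $e$ enters $v$. So when $\alpha_e(t)>0$ we have $z_{v_e}(t)\ne0$, and no other edge $\tilde e$ incident to $v$ is allowed. This means that $\alpha_e\alpha_{\tilde e}'=0$ almost everywhere. By symmetry $(\alpha_e\alpha_{\tilde e})'=0$, and therefore $\alpha_e\alpha_{\tilde e}\equiv0$. It follows that a single edge $e_j$ is used on $[t_j,\tau]$.

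Since $q_v$ goes from $r_j$ to $0$, this edge leaves $v$, and $\tau=t_j+r_j=t_{j+1}$. Let $\tilde v$ be its other endpoint. Let $(\bar a,\bar b)\in R_{e_j}$ be the average over $[t_j,t_{j+1}]$ of the extreme points in use, weighted by $u$. The equality $y_v(\tau)=0$ says that $\bar a=\xi^j$. With $\xi^{j+1}=\bar b$ we get $z(t_{j+1})=[\tilde v,r_{j+1},\xi^{j+1}]\ne0$, so $t_{j+1}<t_*$. This completes the induction.

The cost incurred on $[t_0,t_1]$ is $r(1+c(\xi^1))$, and the cost on $[t_1,2r]$ is $r$. All costs are nonnegative, so $J_0(u)\ge r(2+c)$.

If $e_j$ is a test, then $a=b$ for all its modes, so $y_v+2y_{\tilde v}=r_j\xi^j$ throughout $[t_j,t_{j+1}]$. Also $w_v$ vanishes at both ends of this interval. The total weights of the three types thus form a circuit of duration $r_j$ with $\delta=r_j\rho(\xi^j)$. If $\rho(\xi^j)=0$, Lemma~\ref{lem:triangle} shows that each type has total weight $1/3$. Then $\|u\|^2\le\max_iu_i\le1/3$.

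For (iii), write $(\xi^j,\xi^{j+1})$ as a convex combination of the extreme points of $R_{e_j}$. Use these points one after the other, for the corresponding fractions of $[t_j,t_{j+1}]$. If $e_j$ is a test, the type can be chosen independently of the extreme point. We choose it according to the circuit of Lemma~\ref{lem:triangle} with $\tau=r_j$ and $\delta=r_j\rho(\xi^j)$. All guards are respected, and $z(t_j)=[v,r_j,\xi^j]$, where $v$ is the initial vertex of $e_j$. Hence $z(2r)=0$, and we use the rest mode on $[2r,3]$.
\end{proof}

\subsection{Enforcing the guards with the unit ball}

As in the classical examples of gaps, we enforce equalities through a quantity that can only increase. Here that quantity is the norm of the state.

List the coordinates of $z$, together with the forms $w_v^1+w_v^2-\rho(y_v+2y_{\tilde v})$ associated with the tests, as $\lambda_1,\dots,\lambda_{\kappa^2}$. We repeat entries so that their number is the square of an integer $\kappa$. These linear forms have integer coefficients, and each guard is defined by the vanishing of some of them. Put $\chi_{il}=1$ if $\lambda_l$ is one of the forms defining $E_i$, and $\chi_{il}=0$ otherwise.

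The curves \eqref{eq:z} are bounded uniformly in $s$, $r$ and $u$, whether or not $u$ is guarded. Choose a rational $\varepsilon>0$ such that $\varepsilon|\lambda_l(z(t))|<\pi$ along all of them. Let $n=2\kappa^2+2$, and let $A_i$ be the block diagonal matrix with blocks
\[
\begin{pmatrix}0&-\varepsilon\lambda_l(h_i)\\ \varepsilon\lambda_l(h_i)&\chi_{il}\end{pmatrix},\quad l=1,\dots,\kappa^2,
\qquad\text{and}\qquad
\begin{pmatrix}0&0\\ 1/3&0\end{pmatrix}.
\]
Define
\begin{gather*}
\Phi(z)=\frac1{3\kappa}\bigl(\cos\varepsilon\lambda_l(z),\ \sin\varepsilon\lambda_l(z)\bigr)_{l=1}^{\kappa^2},\\
\iota_r(s)=\bigl(\Phi([v_0,r,\xi^0]),\tfrac23,0\bigr),\qquad x_*=\bigl(\Phi(0),\tfrac23,\tfrac23\bigr).
\end{gather*}
Then $\|\iota_r(s)\|^2=5/9$ and $\|x_*\|=1$. The coordinates of $\varepsilon rs$ lie in $[0,\pi)$ and are among the angles, so $\iota_r$ is a real-analytic embedding.

\begin{lemma}\label{lem:ball}
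Let $u\colon[0,3]\to\Delta$ be measurable, and let $\gamma'=\sum_iu_iA_i\gamma$, $\gamma(0)=\iota_r(s)$. The following are equivalent: $\gamma$ stays in $\overline B(0,1)$; $\|\gamma(3)\|\le1$; $u$ is guarded. When they hold,
\begin{equation}\label{eq:gamma}
\gamma(t)=\bigl(\Phi(z(t)),\tfrac23,\tfrac{2t}9\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The last two coordinates of $\gamma$ are $(2/3,2t/9)$ for every $u$. The skew-symmetric parts of the other blocks preserve the norm. Therefore
\[
\|\gamma(t)\|^2=\frac59+\frac{4t^2}{81}+2\int_0^tD(\tau)\,d\tau,\qquad D=\sum_{i,l}u_i\chi_{il}\gamma_{2l}^2\ge0 .
\]
Each of the first two conditions is thus equivalent to $D=0$ almost everywhere.

If $D=0$, then $u_i\chi_{il}\gamma_{2l}=0$ for all $i$ and $l$, so the diagonal entries do not contribute to $\gamma'$. The $l$-th plane then rotates with angular velocity $\varepsilon\lambda_l(z')$, which gives \eqref{eq:gamma}. By the choice of $\varepsilon$, we have $\gamma_{2l}(t)=0$ if and only if $\lambda_l(z(t))=0$. So $u$ is guarded.

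Conversely, if $u$ is guarded, the right-hand side of \eqref{eq:gamma} solves the differential equation and has $D=0$. By uniqueness it equals $\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:ball}, the admissible controls from $\iota_r(s)$ are the guarded controls with values in $U$. Assume $V_\infty(s)<\infty$, so that $V_0(s)\le V_1(s)\le V_\infty(s)\le1$.

If $(s,c)\in\pi_\infty(C)$, Lemmas~\ref{lem:program}(ii) and~\ref{lem:guards}(iii) give a guarded $\Delta_0$-valued control with $J=J_0=r(2+c)$. Hence $\Mc\le r(2+V_\infty(s))$ for both sets of controls. In particular Lemma~\ref{lem:known} applies.

A Young measure on $\Delta_0$ or on $\Delta$ has the same trajectory as its barycenter $u$, and it costs at least $J_0(u)$. Every $\Delta$-valued $u$ is the barycenter of a Young measure on $\Delta_0$ that costs exactly $J_0(u)$. So in both cases $\Mo$ is the infimum of $J_0$ over the guarded controls. The same two lemmas, applied to $\pi_0(C)$, give $\Mo\le r(2+V_0(s))$.

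For the lower bounds, let $u$ be guarded. If $z$ never vanishes, then $J(u)\ge J_0(u)\ge3\ge r(2+V_\infty(s))$. Otherwise Lemma~\ref{lem:guards}(ii) gives a run with output $c$ and $J(u)\ge J_0(u)\ge r(2+c)$. We apply Lemma~\ref{lem:program}(i) to this run in three ways.
\begin{itemize}
\item We always have $c\ge V_0(s)$. This gives the lower bound for $\Mo$.
\item If $u$ takes values in $\Delta_0$, then $\|u\|=1$, so no tested value is $0$. Hence $c\ge V_\infty(s)$. This gives the lower bound for $\Mc$ when $U=\Delta_0$.
\item If the first tested value is positive, then $c\ge V_1(s)$. If it is $0$, then $3(1-\|u\|^2)\ge2$ on $[t_1,t_2]$, which has length $r/2$. In that case $J(u)\ge J_0(u)+r\ge3r\ge r(2+V_1(s))$. This gives the lower bound for $\Mc$ when $U=\Delta$.
\end{itemize}
This proves (i).

For (ii), since $\|x_*\|=1$, Lemma~\ref{lem:ball} shows that $\gamma(3)=x_*$ if and only if $u$ is guarded and $z(3)=0$. By Lemmas~\ref{lem:program} and~\ref{lem:guards}, such a $u$ with values in $\Delta_0$ exists if and only if $(s,c)\in\pi_\infty(C)$ for some $c$.

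For (iii), let $q\ge1$ be a common denominator of the coordinates of $s$. Choose an integer $N\ge2q/\varepsilon$, and put $\vartheta=2\arctan(1/N)$ and $r=q\vartheta/\varepsilon\le1$. All the angles in $\iota_r(s)$ are then known integer multiples of $\vartheta$. Since $\cos\vartheta=(N^2-1)/(N^2+1)$ and $\sin\vartheta=2N/(N^2+1)$, the point $\iota_r(s)$ is rational and can be computed.
\end{proof}

\section{Conclusion and open questions}

For polynomial problems with compact constraints, semidefinite programming reaches the classical value with one limit under the convexity assumptions of \cite{Vinter}. It takes exactly two limits, in the worst case, for control-affine systems with a convex set of controls. No finite number of limits suffices in general. Theorem~\ref{thm:pairs} shows that the same distinction governs the shape of the gaps.

We have made no attempt to keep the dimension or the number of modes small. It would be interesting to know whether two modes suffice, and in which dimension these phenomena first appear. We also do not know whether Theorem~\ref{thm:two} has an analogue when the sets $f(t,x,U)$ are convex but $f$ is not affine in $u$. Finally, our examples depend on exact equalities, so they do not address the questions of genericity and structural stability raised in \cite{AKR}.

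\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:coding}]
For (i), let $G$ be the projection of a closed set $F\subseteq I^{k+1}\times\N^\N$. The map $(j_0,j_1,\dots)\mapsto0^{j_0}1\,0^{j_1}1\cdots$ identifies $\N^\N$ with the set of binary sequences having infinitely many ones. It identifies the cylinder with prefix $(j_0,\dots,j_l)$ with the trace of the binary cylinder with prefix $0^{j_0}1\cdots0^{j_l}1$. Write the complement of $F$ as a union of basic open sets, and remove the corresponding basic open sets from $I^{k+1}\times\bits$. What remains is a compact set $F'$ with $\pi_\infty(F')=G$. Take
\[
C=\bigl(F'\cap(K\times\bits)\bigr)\cup\bigl(K\times\{0^\infty\}\bigr).
\]

For (ii), write $G=\bigcup_jK_j$ with $K_j$ compact, and take
\[
C=\bigl(K\times\{0^\infty\}\bigr)\cup\bigcup_jK_j\times\{0^j1^\infty\}.
\]
A point $(s,c,\beta)$ lies in $C$ if and only if $(s,c)\in K$, the sequence $\beta$ is nondecreasing, and $(s,c)\in K_j$ whenever $\beta$ begins with $0^j1$. These conditions are closed, so $C$ is compact.

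Under the assumptions of (iii), both descriptions give a computable list of basic open sets whose union is the complement of $C$.

For (iv), let $(\widetilde O_j)_{j\ge1}$ be a computable enumeration of all basic open subsets of $I^{k+1}\times\bits$. Let $\widehat C$ consist of the points $(s_0,s,c,\beta)$ such that $s_0$ lies in the middle-thirds Cantor set, and $(s,c,\beta)\notin\widetilde O_j$ whenever the $j$-th ternary digit of $s_0$ is $2$. The points of the Cantor set with $j$-th digit $2$ are cut out by finitely many rational open intervals, computable from $j$. So $\widehat C$ is effectively closed. Every open set is a union of some of the $\widetilde O_j$, so every compact set is a section of $\widehat C$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{LHPT} J.~B. Lasserre, D. Henrion, C. Prieur and E. Tr\'elat, ``Nonlinear optimal control via occupation measures and LMI-relaxations,'' \emph{SIAM J. Control Optim.}, vol.~47, 2008. Theorem numbers refer to arXiv:math/0703377.
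\bibitem{Vinter} R. Vinter, ``Convex duality and nonlinear optimal control,'' \emph{SIAM J. Control Optim.}, vol.~31, 1993.
\bibitem{AKRgap} N. Augier, M. Korda and R. Rios-Zertuche, ``Young measure relaxation gaps for controllable systems with smooth state constraints,'' arXiv:2503.13776.
\bibitem{PV} M. Palladino and R.~B. Vinter, ``Minimizers that are not also relaxed minimizers,'' \emph{SIAM J. Control Optim.}, vol.~52, 2014.
\bibitem{AKR} N. Augier, M. Korda and R. Rios-Zertuche, ``Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control,'' arXiv:2503.13780.
\bibitem{Bernard} P. Bernard, ``Young measures, superposition and transport,'' \emph{Indiana Univ. Math. J.}, vol.~57, 2008.
\bibitem{FR} H. Frankowska and F. Rampazzo, ``Filippov's and Filippov--Wa\.zewski's theorems on closed domains,'' \emph{J. Differential Equations}, vol.~161, 2000.
\bibitem{FM} G. Fusco and M. Motta, ``Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints,'' arXiv:2102.01467.
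\bibitem{MPR} M. Motta, M. Palladino and F. Rampazzo, ``Minimizers that are not impulsive minimizers and higher order abnormality,'' arXiv:2603.11302.
\bibitem{Sussmann} H.~J. Sussmann, ``The `bang-bang' problem for certain control systems in $GL(n,\R)$,'' \emph{SIAM J. Control}, vol.~10, 1972.
\bibitem{LS} S. \L ojasiewicz, Jr. and H.~J. Sussmann, ``Some examples of reachable sets and optimal cost functions that fail to be subanalytic,'' \emph{SIAM J. Control Optim.}, vol.~23, 1985.
\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.
\bibitem{OPSW} J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, ``Solvability of matrix-exponential equations,'' in \emph{Proc. LICS}, 2016.
\bibitem{Stability} ``Uniform stability of continuous-time switched linear systems is undecidable,'' preprint, arXiv:2612.44214.
\bibitem{AM} E. Asarin and O. Maler, ``Achilles and the tortoise climbing up the arithmetical hierarchy,'' \emph{J. Comput. System Sci.}, vol.~57, 1998.
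\bibitem{Bournez} O. Bournez, ``Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy,'' \emph{Theoret. Comput. Sci.}, vol.~210, 1999.
\bibitem{HKPV} T.~A. Henzinger, P.~W. Kopke, A. Puri and P. Varaiya, ``What's decidable about hybrid automata?'' \emph{J. Comput. System Sci.}, vol.~57, 1998.
\bibitem{AP} K.~R. Apt and G.~D. Plotkin, ``Countable nondeterminism and random assignment,'' \emph{J. ACM}, vol.~33, 1986.
\bibitem{Harel} D. Harel, ``Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness,'' \emph{J. ACM}, vol.~33, 1986.
\bibitem{Bertsekas} D.~P. Bertsekas, ``Convexification procedures and decomposition methods for nonconvex optimization problems,'' \emph{J. Optim. Theory Appl.}, vol.~29, 1979.
\bibitem{Moschovakis} Y.~N. Moschovakis, \emph{Descriptive Set Theory}, 2nd ed. American Mathematical Society, 2009.
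\bibitem{Hansen} A.~C. Hansen, ``On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators,'' \emph{J. Amer. Math. Soc.}, vol.~24, 2011.
\bibitem{Rogers} H. Rogers, Jr., \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{Minsky} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\end{thebibliography}

\end{document}
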